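\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A short proof of the expectation formula and gamma unbiasedness for the extended Gini index estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short and self-contained proof of the formula of \citet{VS2025} for the expected value of the extended Gini index estimator, and of the unbiasedness of this estimator for gamma populations. The formula is read off, for all ranks at once, from the coefficients of one polynomial. Unbiasedness takes one differentiation in the rate parameter. We need neither the expansion of order statistics into maxima of subsamples nor the independence of gamma proportions and their total. The formula is proved for every non-negative population, and the convergence of its integrals is part of the conclusion. Two exact examples illustrate the results.
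\end{abstract}

\noindent{\small{\bfseries Keywords.} Extended Gini index, gamma distribution, generating function, order statistics, unbiased estimator.}\\
{\small{\bfseries Mathematics Subject Classification (2020).} 60E05 $\cdot$ 62G30 $\cdot$ 62F10.}

\section{Introduction}

Sample measures of inequality are usually ratios with a random denominator, so their finite-sample bias is not evident. For the Gini coefficient, the usual estimator is unbiased under exponential sampling \citep{Deltas2003} and, more generally, under gamma sampling \citep{Baydil2025}. Building on the $m$th Gini index of \citet{Gavilan2024}, \citet{VS2025} introduced the extended Gini index, which compares any two ranks in a group of $m$ individuals. Their main result (Theorem 3.2) expresses the mean of its estimator, for a general population, through alternating sums of double integrals. Their Corollary 3.3 deduces unbiasedness in the gamma case.

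Both arguments have since been shortened. The shortest derivation of the general formula known to us is that of \citet[Theorem 4.2 and Proposition 4.4]{VS2026}. Like the original, it quotes an identity of \citet{Salama2020} to expand each order statistic into maxima over subsets, symmetrizes over those subsets, and then evaluates the contribution of each maximum. One could also start from the exponential tilting formula of \citet{Pena2025}, but the alternating expansion would still have to be supplied. For gamma populations, \citet{Shih2025} treated the Gini coefficient by means of the theorem that gamma proportions are independent of their total. With the same theorem, \citet{VS2026} covered linear order-statistic indices, and \citet[Theorem 3.1]{VSQ2026} covered a general class of homogeneous kernels. The last of these is the most direct proof of unbiasedness that we know.

In this note, we prove both results without either quoted theorem. The three steps involving maxima are replaced by a single one: we sum a geometric progression, take its expectation, and apply the binomial theorem. The independence theorem, usually proved by an $n$-dimensional change of variables or by a uniqueness theorem for transforms, is replaced by the derivative of $\lambda^{-n\alpha}$. If that theorem is taken for granted, the argument of \citet{VSQ2026} is as brief as ours, and the saving in the gamma case is the proof of the theorem itself. Our only analytic tools are Tonelli's theorem and differentiation under the integral sign.

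The individual devices are classical. We keep from \citet{Baydil2025} and \citet{VS2025} the representation $1/s=\int_0^\infty e^{-zs}\dd z$, and from the latter the tail integral; both are built into the formula to be proved. Expanding the generating function of a count about $1$ is a standard way to reach inclusion--exclusion formulas, such as the Schuette--Nesbitt formula \citep[see][]{Gerber1997}. Varying the rate of a gamma sample is the idea behind the independence result of \citet{Pitman1937}; see also \citet{Laha1956}. Our contribution is to show that these devices suffice.

The note is organized as follows. Section~\ref{sec:index} recalls the index and proves the basic identity. Section~\ref{sec:main} derives the expectation formula and unbiasedness. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:end} concludes.

\section{The extended Gini index}\label{sec:index}

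Throughout, $X_1,\ldots,X_n$ are independent copies of a non-negative random variable $X$ with distribution function $F$, and $S=X_1+\cdots+X_n$. For $1\leqslant m\leqslant n$, we write $X_{1:m}\leqslant\cdots\leqslant X_{m:m}$ for the first $m$ observations in increasing order. When $\mu=\E[X]\in(0,\infty)$, the {\bf extended Gini index} is
\begin{equation}\label{eq:index}
IG_m(j,k)=\frac{\E[X_{k:m}-X_{j:m}]}{m\mu},\qquad 1\leqslant j\leqslant k\leqslant m.
\end{equation}
Thus $IG_m(1,m)$ is the $m$th Gini index and $IG_2(1,2)$ is the Gini coefficient. For $t,z\geqslant0$ and $1\leqslant k\leqslant r\leqslant m$, put
\[
L=L(z)=\E\big[e^{-zX}\big],\qquad
A=A(t,z)=\E\big[\ind_{\{X\leqslant t\}}e^{-zX}\big],
\]
\[
c_{k,r}=(-1)^{r-k}\binom{r-1}{k-1}\binom mr .
\]

\begin{proposition}\label{prop:key}
For all $1\leqslant k\leqslant m\leqslant n$ and $t,z\geqslant0$,
\begin{equation}\label{eq:key}
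\E\big[\ind_{\{X_{k:m}>t\}}e^{-zS}\big]=\sum_{r=k}^m c_{k,r}\,(L^r-A^r)L^{n-r}.
\end{equation}
\end{proposition}

\begin{proof}
Let $N$ be the number of $i\leqslant m$ with $X_i\leqslant t$. Then $X_{k:m}>t$ exactly when $k>N$, so for every real $x$,
\[
(x-1)\sum_{k=1}^m x^{k-1}\ind_{\{X_{k:m}>t\}}
=x^m-x^N
=x^m-\prod_{i=1}^m\big\{1+(x-1)\ind_{\{X_i\leqslant t\}}\big\}.
\]
Multiply by $e^{-zS}=\prod_{i=1}^n e^{-zX_i}$ and take expectations. Independence, followed by the binomial theorem with $xL=L+(x-1)L$, gives
\begin{align*}
(x-1)\sum_{k=1}^m x^{k-1}\,\E\big[\ind_{\{X_{k:m}>t\}}e^{-zS}\big]
&=\big[(xL)^m-\{L+(x-1)A\}^m\big]L^{n-m}\\
&=\sum_{r=1}^m\binom mr(x-1)^r(L^r-A^r)L^{n-r}.
\end{align*}
Divide these polynomials by $x-1$ and compare the coefficients of $x^{k-1}$.
\end{proof}

\begin{remark}
At $z=0$ we have $L=1$ and $A=F(t)$, and \eqref{eq:key} is a classical formula for the distribution of an order statistic \citep[see][]{David2003}. Since $0\leqslant1-F^r\leqslant r(1-F)$ and $\mu<\infty$, we may integrate it term by term in $t$. This recovers Proposition 2.1 of \citet{VS2025}:
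\begin{equation}\label{eq:population}
IG_m(j,k)=\frac1{m\mu}\left[\sum_{r=k}^m c_{k,r}\int_0^\infty\{1-F^r(t)\}\dd t
-\sum_{s=j}^m c_{j,s}\int_0^\infty\{1-F^s(t)\}\dd t\right].
\end{equation}
\end{remark}

\section{Expectation and unbiasedness of the estimator}\label{sec:main}

For an $m$-element subset $\mathbf i$ of $\{1,\ldots,n\}$, let $X_{k:\mathbf i}$ be the $k$th smallest of the observations indexed by $\mathbf i$. The {\bf extended Gini index estimator} of \citet{VS2025} is
\begin{equation}\label{eq:estimator}
\widehat{IG}_m(j,k)=\frac nm\binom nm^{-1}\sum_{|\mathbf i|=m}\frac{X_{k:\mathbf i}-X_{j:\mathbf i}}{S}.
\end{equation}
The constant in front equals their $(m-1)!/\{(n-1)\cdots(n-m+1)\}$. We set $0/0=0$, which matters only if $X$ has an atom at zero. The next statement contains their Theorem 3.2, where it is also assumed that $X$ is absolutely continuous, that $0<\mu<\infty$, and that the integrals converge.

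\begin{theorem}\label{thm:main}
For every non-negative random variable $X$ and all $1\leqslant j\leqslant k\leqslant m\leqslant n$,
\[
\E\big[\widehat{IG}_m(j,k)\big]
=\frac nm\sum_{r=k}^m(-1)^{r-k}\binom{r-1}{k-1}\binom mr J_r
-\frac nm\sum_{s=j}^m(-1)^{s-j}\binom{s-1}{j-1}\binom ms J_s,
\]
where
\[
J_r=\int_0^\infty\!\!\int_0^\infty\big\{L^r(z)-A^r(t,z)\big\}\dd t\;L^{n-r}(z)\dd z .
\]
Moreover, $0\leqslant J_r\leqslant1$ for $1\leqslant r\leqslant n$.
\end{theorem}

\begin{proof}
We have
\[
\int_0^\infty\!\!\int_0^\infty\ind_{\{X_{k:m}>t\}}e^{-zS}\dd t\dd z=\frac{X_{k:m}}S\in[0,1],
\]
both sides being zero if $S=0$. By Tonelli's theorem, the left side of \eqref{eq:key} therefore integrates to $\E[X_{k:m}/S]$. When $k$ and $m$ are both taken equal to $r$, the right side of \eqref{eq:key} is the integrand of $J_r$. That integrand is thus non-negative, and $J_r\leqslant1$. So \eqref{eq:key} can always be integrated term by term, which gives
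\[
\E[X_{k:m}/S]=\sum_{r=k}^m c_{k,r}J_r .
\]
As $S$ is symmetric in the observations, the summands in \eqref{eq:estimator} all have the same distribution. Hence $\E[\widehat{IG}_m(j,k)]=(n/m)\{\E[X_{k:m}/S]-\E[X_{j:m}/S]\}$, and the formula follows.
\end{proof}

We turn to the $\mathrm{Gamma}(\alpha,\lambda)$ distribution, $\alpha,\lambda>0$, which has density $\lambda^\alpha x^{\alpha-1}e^{-\lambda x}/\Gamma(\alpha)$ on $(0,\infty)$ and mean $\mu=\alpha/\lambda$. Below, $\gamma(\alpha,\cdot)$ is the lower incomplete gamma function.

\begin{theorem}[{\citealp[Corollary 3.3]{VS2025}}]\label{thm:gamma}
If $X\sim\mathrm{Gamma}(\alpha,\lambda)$ and $1\leqslant j\leqslant k\leqslant m\leqslant n$, then $\E[\widehat{IG}_m(j,k)]=IG_m(j,k)$, and the common value is
\[
\frac1{\alpha m}\left[\sum_{r=k}^m c_{k,r}\int_0^\infty\left\{1-\frac{\gamma^r(\alpha,v)}{\Gamma^r(\alpha)}\right\}\dd v
-\sum_{s=j}^m c_{j,s}\int_0^\infty\left\{1-\frac{\gamma^s(\alpha,v)}{\Gamma^s(\alpha)}\right\}\dd v\right].
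\]
\end{theorem}

\begin{proof}
Write $T=T(X_1,\ldots,X_n)$ for the estimator, so that $0\leqslant T\leqslant n/m$. It is unchanged when every $X_i$ is replaced by $\lambda X_i\sim\mathrm{Gamma}(\alpha,1)$. Therefore $\theta=\E[T]$ does not depend on $\lambda$, that is,
\[
\int_{(0,\infty)^n}T(\mathbf x)\,e^{-\lambda(x_1+\cdots+x_n)}\prod_{i=1}^n\frac{x_i^{\alpha-1}}{\Gamma(\alpha)}\dd\mathbf x=\theta\lambda^{-n\alpha}
\qquad\text{for all }\lambda>0.
\]
We may differentiate in $\lambda$ under the integral sign. Indeed, for $\lambda\geqslant\lambda_0>0$ the modulus of the differentiated integrand is at most its value at $\lambda_0$, which is integrable because $T$ is bounded and gamma laws have finite means. Differentiating and multiplying by $-\lambda^{n\alpha}$, we get
\begin{equation}\label{eq:cov}
\E[TS]=\frac{n\alpha}\lambda\,\theta=n\mu\,\E[T].
\end{equation}
On the other hand, \eqref{eq:estimator} and \eqref{eq:index} give $\E[TS]=(n/m)\E[X_{k:m}-X_{j:m}]=n\mu\,IG_m(j,k)$. Hence $\E[T]=IG_m(j,k)$. The stated value is \eqref{eq:population} with $F(t)=\gamma(\alpha,\lambda t)/\Gamma(\alpha)$ and $v=\lambda t$.
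\end{proof}

\begin{remark}
Equation \eqref{eq:cov} is an instance of the familiar fact that a statistic with constant mean is uncorrelated with the score, here $n\mu-S$. It is exactly what unbiasedness requires: for any population with $0<\mu<\infty$, the identity $\E[TS]=n\mu\,IG_m(j,k)$ shows that the bias is $-\operatorname{Cov}(T,S)/(n\mu)$, as in the ratio-estimator formula of \citet{Hartley1954}. The derivation of \eqref{eq:cov} applies to every bounded scale-invariant statistic, so it also yields Theorem 3.1 of \citet{VSQ2026}.
\end{remark}

\begin{remark}\label{rem:positive}
The signs in Theorem~\ref{thm:main} arise only because we expanded
$\E[x^Ne^{-zS}]=\{L+(x-1)A\}^mL^{n-m}$ in powers of $x-1$. Expanding in powers of $x$ instead gives $\E[\ind_{\{N=i\}}e^{-zS}]=\binom miA^i(L-A)^{m-i}L^{n-m}$. Since $X_{k:m}-X_{j:m}=\int_0^\infty\ind_{\{j\leqslant N<k\}}\dd t$, the same integration produces a formula with no cancellation:
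\begin{equation}\label{eq:positive}
\E\big[\widehat{IG}_m(j,k)\big]=\frac nm\sum_{i=j}^{k-1}\binom mi\int_0^\infty\!\!\int_0^\infty A^i(L-A)^{m-i}L^{n-m}\dd t\dd z.
\end{equation}
\end{remark}

\section{Illustrative examples}\label{sec:examples}

We first take $X\sim\mathrm{Gamma}(2,1)$ and $(m,j,k)=(4,2,3)$, the setting of Table 1 in \citet{VS2025}. Here $1-F(t)=(1+t)e^{-t}$, and $\int_0^\infty(1-F)^r\dd t$ equals $5/4$, $26/27$ and $103/128$ for $r=2,3,4$. As in Remark~\ref{rem:positive}, $\E[X_{3:4}-X_{2:4}]=\int_0^\infty\mathbb P(N=2)\dd t$. Theorem~\ref{thm:gamma} then gives, for every $n\geqslant4$,
\[
\E\big[\widehat{IG}_4(2,3)\big]
=\frac68\int_0^\infty F^2(1-F)^2\dd t
=\frac34\left(\frac54-\frac{52}{27}+\frac{103}{128}\right)
=\frac{445}{4608}.
\]
This agrees with the value $0.09657$ reported in that table.

Next, let $\mathbb P(X=1)=p\in(0,1)$ and $\mathbb P(X=0)=q=1-p$, so that ties and the event $S=0$ both occur. Then $L=q+pe^{-z}$, while $A=q$ for $t<1$ and $A=L$ for $t\geqslant1$. For $n\geqslant2$, formula \eqref{eq:positive} gives
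\[
\E\big[\widehat{IG}_2(1,2)\big]=n\int_0^\infty qpe^{-z}(q+pe^{-z})^{n-2}\dd z=\frac{n(q-q^n)}{n-1}.
\]
This can be checked directly, because the estimator equals $(n-S)\ind_{\{S>0\}}/(n-1)$. The population index is $q$, so here the estimator is in general biased.

\section{Concluding remarks}\label{sec:end}

We reproved the expectation formula of \citet{VS2025}, without its regularity assumptions, together with the unbiasedness of their estimator for gamma populations. A single identity, \eqref{eq:key}, gives the population index when it is integrated in $t$ at $z=0$, and the mean of the estimator when it is integrated in both $t$ and $z$. Unbiasedness needs neither formula. It holds because the gamma rate is at once a scale parameter, which the estimator ignores, and the coefficient of the sample total in the exponent of the likelihood.

\end{document}
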